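# The resolution limit of step-resolved data attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many steps of a looped transformer data attribution can tell apart. Step-Decomposed Influence (SDI) gives a training example one score for each of $\tau$ loop iterations. We show that in a fixed pre-norm transformer whose residual stream grows linearly, these scores have only logarithmically many degrees of freedom. For any weighting of the training data, the trajectory changes sign $O(\log\tau)$ times and is determined to accuracy $\epsilon$ by $O(\log\tau\,\log(1/\epsilon))$ of its entries. Both orders are optimal, and both hold for ReLU as well as analytic activations. With analytic activations, step $t$ carries at most an $O(1/t)$ share of the influence, and the whole trajectory can be computed with polylogarithmically many calls to the block.

## 1 Introduction

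Looped transformers obtain depth by applying one block repeatedly, so their computation can be lengthened at test time. Kaissis et al. (2026) recently extended data attribution to this setting. Their Step-Decomposed Influence splits the TracIn score (Pruthi et al., 2020) into one term per iteration. They propose using it to detect cancellation between steps and to select data that acts at a chosen depth. Their method stores $\tau$ sketches per example, and they identify very long recurrences as a remaining obstacle.

**Why ask about resolution?** These uses depend on how freely the $\tau$ terms can vary. Every term involves the same weights, so the data cannot address the steps separately. How many steps can attribution resolve? Can a reweighting of the data help step $t$ and hurt step $t+1$ throughout a long loop, or act on step $t$ alone?

For pre-norm loops, the norm of the residual stream controls the answer. A large residual stream is known to bring each block close to the identity (Sun et al., 2025). That fact alone settles neither question: a reweighting can cancel the slowly varying part of the trajectory, and ReLU units make the per-step gradients jump. Our first result handles both effects with no error term.

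**Contributions**

- **An exact resolution limit:** On any window shorter than a fixed multiple of the residual norm, SDI changes sign a bounded number of times, and the ReLU activation pattern changes a bounded number of times. With analytic activations, no step exceeds a constant times the window's mean magnitude (Theorem 1).
- **Optimal compression:** We reconstruct all per-step gradients from an explicit set of anchor steps (Theorem 2), and prove a matching lower bound (Theorem 4).
- **SDI without running the loop:** For analytic loops with linear growth, we reduce the number of block calls from linear to polylogarithmic in $\tau$ (Theorem 3).

## 2 Background

**Pre-norm loops** The state $\mathbf h_t\in\mathbb R^{L\times d}$ has one row $\mathbf h_{t,j}$ per token and follows $\mathbf h_t=F(\mathbf h_{t-1};\mathbf w)$. The block $F$ is a composition of finitely many sublayers
$$\mathbf h\mapsto\mathbf h+f_i(\operatorname{Norm}(\mathbf h);\mathbf w),\qquad \operatorname{Norm}(\mathbf h)_j=\frac{\mathbf h_j}{\sqrt{\mathbf h_j^\top\mathbf h_j+\nu}}.$$
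Here $\nu\ge0$ is fixed, and if $\nu=0$ we assume that no zero row is ever normalised. Each branch has the form
$$f_i(u;\mathbf w)=\Psi_i\big(u,\operatorname{ReLU}(\zeta_i(u;\mathbf w));\mathbf w\big),$$
with $\Psi_i$ and $\zeta_i$ real-analytic everywhere. We call the loop *analytic* if it has no ReLU units.

Softmax attention and GELU, SiLU or SwiGLU MLPs are analytic. The general form adds ReLU and squared ReLU. Normalisation gains are part of $f_i$. Additive input injection is a constant branch, whose value we count as an untrained weight. LayerNorm is covered by passing to the centred state, provided the read-out also centres.

The *pattern* $\chi_t$ records which ReLU units have positive input at step $t$. Replacing each $\operatorname{ReLU}(\zeta_l)$ by $\chi_l\zeta_l$ gives an analytic block $F^\chi$. As in automatic differentiation, the derivatives at step $t$ are those of $F^{\chi_t}$.

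**SDI** Let $\lambda_\tau$ be the gradient of the test loss with respect to $\mathbf h_\tau$. The backward signals and per-step gradients are
$$\lambda_{t-1}=DF(\mathbf h_{t-1})^\top\lambda_t,\qquad\phi_t=\partial_{\mathbf w}F(\mathbf h_{t-1})^\top\lambda_t.$$
Given checkpoints $\mathbf w_1,\dots,\mathbf w_K$ and learning rates $\eta_k$, the SDI trajectory is
$$\mathcal I_t=\sum_{k=1}^K\eta_k\,\mathbf g_k\cdot\phi_t(\mathbf w_k).$$
Kaissis et al. take $\mathbf g_k$ to be the gradient of one training example. We allow arbitrary vectors. This includes signed reweightings of the data, inverse-Hessian scores and their sketched estimator, which replaces $\mathbf g_k$ by $\mathcal S^\top\mathcal S\mathbf g_k$ for a linear sketch $\mathcal S$.

**Residual growth** Let $r_t$ be the smallest row norm of $\mathbf h_t$, over all tokens and checkpoints. The loop has *linear growth* if $r_t\ge ct$ for all $t\ge t_0$, where $c>0$. This holds if the updates $\mathbf h_t-\mathbf h_{t-1}$ converge to a limit with no zero row. It also holds if a bias or injected embedding outweighs the remaining updates. Appendix A reviews earlier work on this regime.

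## 3 The Resolution Limit

**Cancellation and concentration** A *window* is a set of steps $W=\{s+1,\dots,s+N\}\subseteq\{1,\dots,\tau\}$. Zeros are ignored when counting sign changes.

**Theorem 1.** *Fix the architecture, $L$, $K$ and a bound on the weights. There are $\gamma,C>0$ such that the following hold for all weights within the bound, all $\mathbf h_0$, $\lambda_\tau$, $\mathbf g_k$ and $\tau$, and every window with $N\le\gamma r_s$.*

*(a) On $W$, the pattern changes at most $C$ times and $\mathcal I_t$ changes sign at most $C$ times.*

*(b) If the loop is analytic, then $\displaystyle\max_{t\in W}|\mathcal I_t|\le\frac CN\sum_{t\in W}|\mathcal I_t|$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Under linear growth, the pattern and the sign of $\mathcal I_t$ each change $O(\log\tau)$ times. If the loop is analytic, then*
$$|\mathcal I_t|\le O(1/t)\sum_{s=1}^\tau|\mathcal I_s|.$$
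*The constants depend only on $\gamma,C,c,t_0$.*

*Proof.* After a constant number of initial steps, $O(\log\tau)$ successive windows of length at most $\gamma cs$ cover the horizon. Apply (a) to each. For the last claim and large $t$, apply (b) to the window of length $\lfloor t\min\{1,\gamma c\}/2\rfloor$ ending at $t$. For bounded $t$ the claim is trivial. ∎

In an analytic loop with linear growth, no choice of data can therefore put a fixed share of its influence on $o(t)$ steps near step $t$. In particular, backpropagating through a fixed number of final steps sees a vanishing share of the total absolute influence.

**Anchor steps** We next count how many features describe the trajectory. We use the norm $\|\mathbf h\|=\max_j\|\mathbf h_j\|_2$ and its dual $\|\lambda\|_*=\sum_j\|\lambda_j\|_2$.

**Definition 1 (Resolution).** At a given checkpoint, $\operatorname{Res}_\epsilon$ is the least dimension of a subspace that lies within distance $\epsilon\|\lambda_t\|_*$ of $\phi_t$ for every $t$.

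The tolerance follows the backward signal, so a step cannot be discarded because its signal is weak.

Three constants describe the block. Choose $a\in(0,1]$ so that each $f_i^\chi$ and $\partial_{\mathbf w}f_i^\chi$ extends holomorphically to a neighbourhood of the complex points within distance $a$ of the real unit ball. Taking suprema over those points, choose $M,\beta>0$ with
$$\sum_i\sup\|f_i^\chi\|\le M,\qquad\sum_i\sup\|\partial_{\mathbf w}f_i^\chi\,\mathbf g\|\le\beta\|\mathbf g\|_2$$
for all $\mathbf g$, patterns and checkpoints. Such constants exist by compactness. Put $\Lambda=2048M/a$.

**Theorem 2.** *Let $b\ge1$ be an integer and let $n_{\rm sw}$ be the number of pattern changes. There are a set of steps $\mathcal A$ and coefficients $c_{ts}$ such that*
$$|\mathcal A|\le b(1+n_{\rm sw})+\sum_{t=1}^\tau\min\Big\{1,\frac{3\Lambda b}{r_t}\Big\}$$
*and, at every checkpoint and step,*
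$$\Big\|\phi_t-\sum_{s\in\mathcal A}c_{ts}\phi_s\Big\|_2\le2^{-b}\beta\|\lambda_t\|_*.$$
*The set and the coefficients depend only on $b$, $\Lambda$, the norms $r_t$ and the times of the pattern changes.*

*Proof.* See Appendix D. ∎

The anchors are known after the forward pass, and the same coefficients reconstruct the SDI of every training example. Under linear growth, Corollary 1 gives $n_{\rm sw}=O(\log\tau)$, so
$$\operatorname{Res}_\epsilon=O\big(\log\tau\,\log(1/\epsilon)\big).$$
Since sketching is linear, this many sketches can be stored in place of $\tau$. For analytic loops $n_{\rm sw}=0$, and the size of the model enters only through $a$, $M$ and $\beta$.

**Skipping the loop** The anchors can be computed without visiting the steps between them. Let
$$T_\theta=\mathrm{id}+\theta\,(F-\mathrm{id})$$
be the block with its total update multiplied by $\theta$. For $n\le b$ put $\widehat F_n=F^n$. For $n>b$ put
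$$\widehat F_n=\sum_{m=1}^b\omega_m\,(T_{n/m})^m,\qquad\omega_m=\prod_{\substack{1\le l\le b\\ l\ne m}}\frac{1/n-1/l}{1/m-1/l}.$$
Powers denote iteration. Thus $\widehat F_n$ combines $b$ short runs with amplified updates, and costs $O(b^2)$ calls however large $n$ is.

> **Algorithm 1**
>
> **Require:** horizon $\tau$; constants $c,\Lambda$ and a sufficiently large $t_0$; orders $b,b'$.
>
> 1. Set $s_0=t_0$ and $s_{i+1}=\min\{\tau,\ s_i+\lfloor cs_i/\Lambda\rfloor\}$.
> 2. Run the first $t_0$ steps. Then jump from each $s_i$ to $s_{i+1}$ with $\widehat F_{s_{i+1}-s_i}$.
> 3. Backpropagate through this computation, keeping the states and backward signals at the $s_i$.
> 4. In each window $(s_i,s_{i+1}]$, take $b'$ anchors as in Appendix D. For each anchor $t$, redo the window with its jump split at $t-1$ and $t$, and read off $\widehat\phi_t$.
> 5. Return $\widehat\phi_1,\dots,\widehat\phi_{t_0}$ and the interpolating polynomial of each window.

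**Theorem 3.** *Fix an analytic loop and an input with linear growth. Suppose that the loss has bounded first and second derivatives on states whose rows have norm at least one. For suitable $b,b'=O(\log(\tau/\epsilon))$, Algorithm 1 achieves $\|\widehat\phi_t-\phi_t\|_2\le\epsilon$ for all $t\le\tau$ in exact arithmetic. It uses*
$$O\big(\log\tau\,\log^3(\tau/\epsilon)\big)$$
*evaluations and vector–Jacobian products of the block, and stores $O(\log(\tau/\epsilon))$ hidden states.*

*Proof.* See Appendix E. ∎

The condition on the loss holds for cross-entropy after a normalised linear read-out.

**Tightness** The count in Theorem 2 is optimal up to a constant factor, even if arbitrary features may replace the anchors.

**Theorem 4.** *For all integers $\tau,b\ge1$, there are a loop consisting of one SwiGLU sublayer, an input and a linear loss such that $r_t\ge t$, the constants $a,M,\beta$ are absolute, and*
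$$\operatorname{Res}_\epsilon\ge\frac14\sum_{t=1}^\tau\min\Big\{1,\frac bt\Big\}\qquad\text{for }\epsilon=e^{-14b}.$$

*Proof.* See Appendix F. ∎

For $b\le\sqrt\tau$ this is of order $\log\tau\,\log(1/\epsilon)$. The size of the example grows with $\tau$ and $b$, as it must, since $\operatorname{Res}_\epsilon$ is at most the number of parameters.

## 4 Examples

These examples use one token, one checkpoint, $\nu=0$ and $\lambda_\tau=e_2$. Linear branches are MLPs because $\operatorname{SiLU}(x)-\operatorname{SiLU}(-x)=x$. In the first two examples, $\mathbf g$ is the direction $e_2$ of the output bias.

**Logarithmically many sign changes occur** Take $f(u)=(1,-u_3,u_2)$ and $\mathbf h_0=e_1$. Then $\mathbf h_{t-1}=te_1$, and step $t$ acts on perturbations of the last two coordinates as multiplication by $1+\mathrm i/t$. Hence
$$\mathcal I_t=\operatorname{Re}\prod_{s=t+1}^\tau(1+\mathrm i/s),$$
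which changes sign $\pi^{-1}\log\tau+O(1)$ times.

**Growth is needed** Take $f(u)=(0,-\mu u_2)$ and $\mathbf h_0=e_1$. The state never moves, and $\mathcal I_t=(1-\mu)^{\tau-t}$. For $\mu=3/2$, the sign changes at every step. For $\mu=1/2$, the last step carries over half the influence at every horizon. Kaissis et al. observe such a profile in Nanochat and suggest an implicit step counter. The example shows that the profile alone does not imply one.

**The regularity assumptions are needed** Take $\mathbf h_t=(t,1)$, produced by the constant update $e_1$, and add a hidden unit with zero output weight. For a suitable $\mathbf g$, $\mathcal I_t$ is the output of this unit at step $t$.

A ReLU unit thresholding $u_1$ can be active at the last step only, so Theorem 1(b) fails for ReLU. A $C^\infty$ activation of $u_2$, built from disjoint bumps, can take the value $(-1)^te^{-t}$ at $(t^2+1)^{-1/2}$. So Theorem 1(a) fails for general smooth activations.

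## 5 Discussion and future work

When the residual stream grows linearly, the natural axis for SDI is $\log t$. Each doubling of the horizon adds a bounded number of possible sign changes and $O(\log(1/\epsilon))$ features.

**Limitations** The results concern long horizons, and we report no experiments. The constants of Theorem 1 come from compactness and are not explicit. They must depend on model size: with $b=\tau$, the example in Appendix F has linearly independent $\phi_1,\dots,\phi_\tau$. The constant $\Lambda$ is explicit but large, so we draw no numerical conclusion at the horizons used by Kaissis et al. Algorithm 1 has weights of size $e^{O(b)}$ and would need extended precision. Loops that renormalise the residual stream itself, or pass it through an adapter, fall outside our class.

**Future work** Explicit constants in Theorem 1 would show at which horizon the limit takes effect in trained models. It also remains open whether $O(1)$ block calls per anchor suffice, and whether Theorem 3 extends to ReLU.

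## A Extended Related Work

**Residual growth** Sun et al. (2025) connect norm growth in pre-norm transformers to near-identity layers. Karagodin et al. (2025) treat normalisation as a control on the speed of token dynamics. Sharma and Vu (2026) find large radial updates in looped models trained with normalised read-outs. We know of no earlier bound on the sign changes or numerical rank of per-step gradients in this regime.

**Long recurrences** Checkpointing makes memory logarithmic in $\tau$ but still executes every step (Griewank, 1992). Guarantees for truncation rely on geometric decay of the backward signal (Aicher et al., 2019), and Merin (2026) measures what truncation loses in looped models. Corollary 1 rules out geometric decay for analytic loops with linear growth. Chen et al. (2026) apply Runge–Kutta schemes to transformer blocks, and Yang and Liu (2026) exploit observed redundancy between loops.

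**Near-identity maps** Neishtadt (1984) approximates such maps by flows with exponentially small error. Appendix D uses the device of Gelfreich and Vieiro (2024), who treat the multiplier of the update as a complex variable. The map $\widehat F_n$ is a Richardson extrapolation in the spirit of multi-revolution methods (Chartier et al., 2014). These approximations cannot give Theorem 1, because $\mathcal I_t$ may be smaller than their error.

**Counting zeros** Ascending chains of ideals are a classical tool for bounding zeros of analytic families and along flows (Françoise and Yomdin, 1997; Novikov and Yakovenko, 1999). Sussmann (1982) bounds switchings of piecewise analytic vector fields. Theorem 1 is a counterpart of these results for discrete orbits, uniform in the step size.

**Cauchy matrices** Their numerical rank is known to be a product of two logarithms (see Beckermann and Townsend, 2017). Theorem 4 realises such a matrix as the per-step gradients of a loop.

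## B A Lemma on Nearly Polynomial Sequences

Here $|\cdot|$ is the maximum norm, $\Delta v(n)=v(n+1)-v(n)$, and signs take values in $\{-1,0,1\}$.

**Lemma 1.** *For every $m\ge1$ and $C_0$ there are $\gamma,C>0$ with the following property. Let $\delta>0$ and let $W$ be an interval of $N\le\gamma/\delta$ integers. Suppose that the vector sequences $y,v_0,\dots,v_{m-1}$ on $W$ satisfy, with $v_m=0$,*
$$|y-v_0|\le C_0\delta|v_0|,\qquad|\Delta v_i-\delta v_{i+1}|\le C_0\delta\sum_{j\le i}|v_j|\quad(0\le i<m).\tag{1}$$

*(a) $W$ splits into at most $C$ intervals, on each of which some coordinate of $y$ has constant sign.*

*(b) $\max_W|y|\le\frac CN\sum_W|y|$.*

*Proof.* Implied constants depend only on $m$ and $C_0$, and $\gamma$ is taken small.

**Step 1: expansion about any point.** Translate any chosen point of $W$ to $0$ and put $Y(x)=\max_i(x\delta)^i|v_i(0)|$. We claim that, for every $n\ne0$ in $W$,
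$$y(n)=\sum_{i<m}\binom ni\delta^iv_i(0)+O\big(\gamma Y(|n|)\big).\tag{2}$$
Let $z(l)=((|n|\delta)^iv_i(l))_{i<m}$. Let $U=I+\mathsf S/|n|$, where $\mathsf S$ is the nilpotent shift $(\mathsf Sz)_i=z_{i+1}$. Since $|n|\delta\le1$, (1) gives
$$z(l+1)=Uz(l)+O(\delta|z(l)|).$$
For every integer $l$ we have $|\binom li|\le|l|^i$, so $\|U^l\|\le m$ when $|l|\le|n|$. Between $0$ and $n$, the vector $U^{-l}z(l)$ therefore changes by a relative amount $O(\delta)$ per step. For either sign of $n$, this yields $z(n)=U^nz(0)+O(\gamma|z(0)|)$. The first block of this identity and the bound on $y-v_0$ give (2).

**Step 2: part (b).** Expand about the left endpoint and call the sum in (2) $P(n)$. Then $|P(n)|\le mY(N)$ and $|y-P|=O(\gamma Y(N))$ on $W$.

Uniformly on $W$, $N^{-i}\binom ni=(n/N)^i/i!+O(1/N)$. Apply Riemann sums and the equivalence of norms on polynomials of degree below $m$ to a coordinate attaining $Y(N)$. This gives $N^{-1}\sum_W|P|\ge c_mY(N)$ for $N\ge N_0(m)$, with $c_m>0$. Part (b) follows for small $\gamma$. For $N<N_0$ it is trivial.

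**Step 3: dominant terms.** Expand about any point. If $Y\equiv0$, then $y\equiv0$ and (a) holds, so assume otherwise. Put $\mu=1/(2^mm!)$ and $A=2m/\mu$. Call $x\ge2m$ *$i$-dominant* if the $i$th term in $Y(x)$ is at least $A$ times each other term. These $x$ form an interval.

Take a coordinate attaining $|v_i(0)|$. If $|n|$ is $i$-dominant, the $i$th term of (2) has size at least $\mu Y(|n|)$ in that coordinate. The other terms total at most half of this, and the error is less than half for small $\gamma$. So this coordinate of $y$ has constant sign over the $i$-dominant distances on each side of $0$.

If $x\ge1$ is not dominant for any $i$, then either $x<2m$ or two nonzero terms of $Y(x)$ are within a factor $A$ of each other. These *exceptional* $x$ are covered by at most $m^2$ intervals, each with endpoint ratio at most $A^2$.

**Step 4: part (a).** Split $W$ greedily from the left into maximal intervals on which some coordinate has constant sign. Let $E_0$ be the set of their left endpoints. No coordinate has constant sign on a closed interval joining two distinct points of $E_0$.

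While $|E_l|\ge2$, let $E_{l+1}$ be the part of $E_l$ in the more populous closed half of its convex hull. This ends at a single point $n_*$ after $Q\ge\log_2|E_0|$ rounds. For $l<Q$, let $x_l\ge1$ be the largest distance from $n_*$ to a point of $E_l$. It lies between $\frac12\operatorname{diam}E_l$ and $\operatorname{diam}E_l$, so $x_{l+2}\le x_l/2$.

Apply Step 3 at $n_*$ to the distances $x_0,x_2,x_4,\dots$. A dominant interval contains at most two of them, since three would give two points of $E_0$ on the same side of $n_*$. An exceptional interval contains at most $1+2\log_2A$ of them. Hence $Q$ is bounded, and so is $|E_0|$. ∎

## C Proof of Theorem 1

We place all possible windows near one compact set, obtain relations of the form (1) there, and then freeze the ReLU units one at a time.

Running the checkpoints side by side gives one loop with $KL$ tokens, so we may take $K=1$ and absorb the learning rates into $\mathbf g$. The conclusions are unchanged by positive rescaling, so we may assume $\|\mathbf g\|_2\le1$ and $\|\lambda_s\|_*\le1$.

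**Step 1: compact coordinates.** Put
$$\delta=1/r_s,\qquad\vartheta_j=r_s/\|\mathbf h_{s,j}\|_2\in(0,1],\qquad x_{t,j}=\delta\vartheta_j\mathbf h_{t,j}.$$
The rows of $x_s$ are unit vectors, and $\delta\le N\delta\le\gamma$. In these coordinates,
$$\operatorname{Norm}(\mathbf h)_j=x_j\big(x_j^\top x_j+\nu\delta^2\vartheta_j^2\big)^{-1/2},$$
and sublayer $i$ adds $\delta\vartheta_j(f_i)_j$ to $x_j$.

Write $p=(x,\lambda,\vartheta,\mathbf w,\mathbf g,\delta)$. Let $\mathcal K$ be the compact set on which $\delta=0$, the rows of $x$ are unit vectors, $\vartheta\in[0,1]^L$, and $\lambda,\mathbf w,\mathbf g$ obey their bounds.

Since $\partial/\partial\mathbf h_j=\delta\vartheta_j\,\partial/\partial x_j$, we have $DF^\chi=I+\delta\mathbf A_\chi(p)$. Both $\mathbf A_\chi$ and $\partial_{\mathbf w}F^\chi$ are analytic in $p$ near $\mathcal K$. For small $\delta$ we can invert $DF^\chi$ and run the recursion for $\lambda_t$ forwards. So there are functions $V_\chi$ and $\psi^\chi$, analytic near $\mathcal K$, with
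$$p_t=\mathcal T_{\chi_t}(p_{t-1}),\qquad\mathcal T_\chi=\mathrm{id}+\delta V_\chi,\qquad\mathcal I_t=\psi^{\chi_t}(p_{t-1}).$$
The input $\zeta_l^\chi(p)$ of each ReLU unit $l$ in $F^\chi$ is analytic too. Neither these inputs nor the update of $x$ depend on $\lambda$.

**Step 2: a finite relation.** Fix $p_*\in\mathcal K$. The map $\mathcal T_\chi$ fixes the hyperplane $\delta=0$ pointwise. Therefore
$$\mathcal D_\chi\varphi=(\varphi\circ\mathcal T_\chi-\varphi)/\delta$$
maps analytic germs at $p_*$ to analytic germs at $p_*$. The ring of convergent real power series is Noetherian, so the ideals generated by $\varphi,\mathcal D_\chi\varphi,\dots,\mathcal D_\chi^{m-1}\varphi$ stabilise as $m$ grows. For all large $m$, near $p_*$,
$$|\mathcal D_\chi^m\varphi|\le C_0\sum_{i<m}|\mathcal D_\chi^i\varphi|.\tag{3}$$

Choose $m$, $C_0$ and a ball about $p_*$ that work for all of the finitely many germs $\psi^\chi$ and $\zeta_l^\chi$. Shrink the ball so that the functions in (3) are Lipschitz on it and satisfy their defining identities. Finitely many of these balls, with radii halved, cover $\mathcal K$.

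The point $p_s$ lies within $\delta$ of $\mathcal K$, and each step moves it by $O(\delta)$. For small $\gamma$, all $p_t$ and $\mathcal T_\chi(p_t)$ with $s\le t\le s+N$ thus lie in a single one of these balls. The constants below are maxima over the finite cover.

**Step 3: freezing the units.** Consider a subwindow on which every ReLU unit outside a nonempty set $\mathcal F$ keeps its state. Let $\chi$ agree with those states and vanish on $\mathcal F$. For $i<m$, define
$$y(t)=\big(\zeta_l^{\chi_t}(p_{t-1})\big)_{l\in\mathcal F},\qquad v_i(t)=\big(\mathcal D_\chi^i\zeta_l^\chi(p_{t-1})\big)_{l\in\mathcal F}.$$

Compare step $t$ with one step of $F^\chi$ from the same state. The only change is that each unit $l\in\mathcal F$ outputs $\operatorname{ReLU}(y_l(t))$ in place of zero. These outputs are uniformly bounded and are at most $|y(t)|$. They reach $x$, and the inputs of later units, only through updates carrying a factor $\delta$.

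Consequently $|y-v_0|=O(\delta|y|)$, and the $x$-coordinates of $p_t$ and $\mathcal T_\chi(p_{t-1})$ differ by $O(\delta|y(t)|)$. For small $\delta$, the first estimate gives $|y|\le2|v_0|$. The functions defining $v_i$ are Lipschitz and independent of $\lambda$, so
$$\Delta v_i(t)=\delta\big(\mathcal D_\chi^{i+1}\zeta_l^\chi(p_{t-1})\big)_{l\in\mathcal F}+O(\delta|v_0(t)|).$$
Using (3) when $i=m-1$, we obtain (1).

Lemma 1(a) now splits the subwindow into boundedly many intervals, on each of which one more unit keeps its state. Start with $\mathcal F$ equal to the set of all units and repeat. After at most one round per unit, $W$ is split into boundedly many intervals of constant pattern.

**Step 4: the trajectory.** On an interval with pattern $\chi$, take $v_i(t)=\mathcal D_\chi^i\psi^\chi(p_{t-1})$ for $i<m$, and $y(t)=v_0(t)=\mathcal I_t$. By (3), these satisfy (1), and Lemma 1(a) completes part (a). For an analytic loop the interval is all of $W$, and Lemma 1(b) gives part (b). ∎

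## D Proof of Theorem 2

We first record what happens when the multiplier $\theta$ is complex.

**Lemma 2.** *Let $F$ be an analytic block and $G=F-\mathrm{id}$. Let $x$ be a real state whose rows have norm at least $r\ge\Lambda$. Put $R=ar/32$, and write $\mathbb B(\rho)$ for the complex ball of radius $\rho$ about $x$.*

*(i) On $\mathbb B(2R)$, $G$ is holomorphic, $\|G\|\le M$, $\|DG\|\le M/R$ and $\|\partial_{\mathbf w}F\,\mathbf g\|\le2\beta\|\mathbf g\|_2$.*

*(ii) Let $y\in\mathbb B(R/2)$ and $n|\theta|\le32r/\Lambda$. The first $n$ iterates of $y$ under $T_\theta$ stay within $R/2$ of $y$. Any product of at most $n$ Jacobians along this orbit has norm at most $e^{1/2}$.*

*(iii) Let $U_\theta\varphi=\varphi\circ T_\theta$, expanded as a formal series in $\theta$. The coefficient of $\theta^j$ in $U_\theta^n$ is a polynomial in $n\ge0$ of degree at most $j$. For $j\ge1$ it vanishes at $n=0$.*

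*Proof.* Perturb a row $x_j$ by a complex vector of norm at most $4R\le a\|x_j\|_2/8$. This multiplies $x_j^\top x_j+\nu$ by $1+\xi$ with $|\xi|\le3a/8$. Since $|(1+\xi)^{-1/2}-1|\le|\xi|$, the normalised row moves by at most $|\xi|+(1+|\xi|)a/8<a$. Every sublayer is therefore holomorphic on $\mathbb B(4R)$.

The sublayer updates total at most $M\le R$, so $G$ is holomorphic and bounded by $M$ on $\mathbb B(3R)$. Cauchy's estimate gives the bound on $DG$. Applied on a ball of radius $R$ about an intermediate state, it also bounds the derivative of the remaining sublayers by $1+M/R\le2$. The chain rule then bounds $\partial_{\mathbf w}F$, proving (i).

Part (ii) follows from (i) and $n|\theta|M\le R/2$. For (iii), expand $U_\theta^n=\sum_i\binom ni(U_\theta-I)^i$ and note that $U_\theta-I$ raises the order in $\theta$ by at least one. ∎

**One window.** Let $W$ have constant pattern and length $N$ with $b<N\le r_s/\Lambda$. Fix a checkpoint, and apply Lemma 2 to the corresponding analytic block at $x=\mathbf h_s$. For a unit vector $\mathbf g$ and $1\le n\le N$, put $B=\partial_{\mathbf w}F\,\mathbf g$ and
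$$\psi_n(\theta)=\big\langle\lambda_{s+N},\ D(T_\theta^{N-n})(T_\theta^nx)\,B(T_\theta^{n-1}x)\big\rangle.$$
Then $\psi_n(1)=\mathbf g\cdot\phi_{s+n}$. On $|\theta|\le32$, the function $\psi_n$ is holomorphic and bounded by $2e^{1/2}\beta\|\lambda_{s+N}\|_*$.

With $V_\theta\varphi=(D\varphi\circ T_\theta)B$, we can write
$$\psi_n(\theta)=\big(U_\theta^{n-1}V_\theta U_\theta^{N-n}\langle\lambda_{s+N},\cdot\rangle\big)(x).$$
By (iii), its coefficient of $\theta^j$ is a polynomial in $n$ of degree at most $j$. This coefficient is also linear in $\mathbf g$. Summing the terms with $j<b$ at $\theta=1$ therefore defines a vector polynomial $P$ of degree below $b$.

By (i) and $NM/R\le1/64$, we have $\|\lambda_{s+N}\|_*\le\frac{64}{63}\|\lambda_t\|_*$ for every $t\in W$. Since $2e^{1/2}\cdot\frac{32}{31}\cdot\frac{64}{63}<4$, Cauchy's estimate for the tail gives
$$\max_n\|\phi_{s+n}-P(n)\|_2\le4\cdot32^{-b}\beta\min_{t\in W}\|\lambda_t\|_*.$$

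Take as anchors the steps $s+1+i\lfloor N/b\rfloor$ for $0\le i<b$, with the Lagrange interpolation coefficients. The spacing is at least $N/(2b)$. At any step of $W$, the absolute values of the coefficients thus sum to at most
$$\sum_{i<b}\frac{(2b)^{b-1}}{i!\,(b-1-i)!}=\frac{(4b)^{b-1}}{(b-1)!}\le\frac{(4e)^b}4.\tag{4}$$
Interpolation reproduces $P$. Its error at step $t$ is therefore at most
$$\big(4+(4e)^b\big)32^{-b}\beta\|\lambda_t\|_*\le2^{-b}\beta\|\lambda_t\|_*.$$
In a window with $N\le b$, we make every step an anchor.

**Counting.** Starting from $s=0$, take successive windows of length $N=\max\{1,\lfloor r_s/\Lambda\rfloor\}$, cut short at $\tau$ or just before a pattern change. At most $1+n_{\rm sw}$ windows are cut short, and each has at most $b$ anchors.

In any other window, $r_t\le r_s+NM\le3N\Lambda$. Hence
$$\sum_{t\in W}\min\{1,3\Lambda b/r_t\}\ge\min\{N,b\},$$
which is the number of its anchors. Summing over windows proves the theorem. ∎

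## E Proof of Theorem 3

**One jump.** Use the setting of Lemma 2, with $b<n\le r/\Lambda$ and $y\in\mathbb B(R/2)$. For each $m\ge1$, the function
$$q_m(\sigma)=(T_{\sigma/m})^my-y$$
is holomorphic and bounded by $R/2$ on $|\sigma|\le32n$. It vanishes at zero. By Lemma 2(iii), its coefficient of $\sigma^j$ is a polynomial in $1/m$ of degree at most $j-1$.

The $\omega_m$ are the Lagrange coefficients for the nodes $1,1/2,\dots,1/b$, evaluated at $1/n$. They sum to one, and $q_n-\sum_{m\le b}\omega_mq_m$ vanishes to order $b+1$ at zero. Moreover,
$$\sum_m|\omega_m|\le\sum_m\frac{m^{b-1}}{(m-1)!\,(b-m)!}\le\frac{(2e)^b}2.$$
The Schwarz lemma at $\sigma=n$ gives
$$\|\widehat F_n(y)-F^n(y)\|\le32^{-b-1}\Big(1+\frac{(2e)^b}2\Big)\frac R2\le\frac{2^{-b}R}4.$$

By Lemma 2(ii), $\|DF^n\|\le2$ on $\mathbb B(R/2)$. On $\mathbb B(R/4)$, Cauchy's estimate now shows that $\|D\widehat F_n-DF^n\|\le2^{-b}$ and that $DF^n$ is $(8/R)$-Lipschitz. These bounds also hold for $n\le\min\{b,r/\Lambda\}$, where the jump is exact.

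**All jumps.** Enlarge $t_0$ so that $ct_0\ge\max\{\Lambda,128/a\}$. In window $i$ use $r=cs_i$, so that $4\le R\le c\tau$. There are $O(\log\tau)$ windows.

The state error $e_i$ at $s_i$ satisfies $e_0=0$, and $e_{i+1}\le2e_i+2^{-b}c\tau$ as long as $e_i\le1$. Once $b$ exceeds a large multiple of $\log\tau$, all these errors are at most $2^{-b}\tau^{O(1)}\le1$.

The terminal gradient has an error of the same order. Each computed Jacobian has norm at most $3$ and is within $2^{-b}+2e_i$ of the true one. Telescoping their product bounds the errors in the backward signals by $2^{-b}\tau^{O(1)}$. The Jacobian bounds also give $\|\lambda_t\|_*\le\tau^{O(1)}$.

Splitting a window at $t-1$ and $t$ adds two jumps, and all three pieces are admissible with the same $r$. By Lemma 2(i) and Cauchy's estimate, $\partial_{\mathbf w}F$ is bounded and Lipschitz near $\mathbf h_{t-1}$. Each anchor is thus computed with error $2^{-b}\tau^{O(1)}$. Backpropagation through the first $t_0$ steps multiplies errors by a constant.

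**Interpolation and cost.** By Appendix D, some $b'=O(\log(\tau/\epsilon))$ makes the error of interpolating exact anchors at most $\epsilon/2$. By (4), errors in the anchors are amplified by at most $(4e)^{b'}$. Some $b=O(\log(\tau/\epsilon))$ makes their contribution at most $\epsilon/2$.

There are $O(b'\log\tau)$ anchors, and each costs $O(b^2)$ calls. The $b$ runs in a jump can be differentiated one at a time, so $O(b+\log\tau)$ stored states suffice. ∎

## F Proof of Theorem 4

**The loop.** Set $t_1=1$ and $t_{j+1}=t_j+\lceil t_j/b\rceil$. Let $L$ be the number of these integers that are at most $\tau$. The sum of $\min\{1,b/t\}$ over $t_j\le t<t_{j+1}$ is at most $2$. Hence
$$L\ge\frac12\sum_{t\le\tau}\min\{1,b/t\},\qquad|\log(t_i/t_j)|\ge\frac{|i-j|}{2b}.\tag{5}$$

Use $L$ tokens, width $d=L+3$, $\nu=0$ and the tokenwise branch
$$f(u)=e_1+(2u_1+u_2)\,(0,0,0,u_4,\dots,u_d).$$
This is a SwiGLU MLP with output bias $e_1$. For each $i\ge4$ it has two hidden units, with gate rows $\pm(2e_1+e_2)$, value row $e_i$ and output columns $\pm e_i$.

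The value and output matrices have operator norm $\sqrt2$. With $a=1$, the gate inputs are bounded and have imaginary part at most $\sqrt5<\pi$ in absolute value, so they stay away from the poles of SiLU. Thus $M$ and $\beta$ are absolute constants.

**Its gradients.** Start token $j$ at $(0,1,\sqrt{t_j^2-1},0,\dots,0)$. Only the first coordinate moves, and $\|\mathbf h_{t,j}\|_2^2=t^2+t_j^2$. In particular $r_t\ge t$.

For token $j$, the Jacobian of step $t$ is the identity on the first three coordinates. It multiplies the others by
$$1+\frac{2(t-1)+1}{(t-1)^2+t_j^2}=\frac{t^2+t_j^2}{(t-1)^2+t_j^2}.$$
Choose the linear loss so that
$$\lambda_{t,j}=\frac{2t_j}{t^2+t_j^2}\,e_{3+j}$$
holds at $t=\tau$. It then holds at every $t$. The bias component of $\phi_t$ is $\sum_j\lambda_{t,j}$. So $L$ fixed coordinates of $t_i\phi_{t_i}$ form row $i$ of the matrix
$$\mathsf C_{ij}=\frac{2t_it_j}{t_i^2+t_j^2}=\operatorname{sech}\log(t_i/t_j).$$
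By (5), $t_i\|\lambda_{t_i}\|_*=\sum_j\mathsf C_{ij}\le1+2\pi b\le8b$.

**Its rank.** The matrix $\mathsf C$ is positive definite, being the Gram matrix of the functions $\sqrt2\,t_ie^{-t_i^2x}$ on $(0,\infty)$. Cauchy's determinant formula gives $\det\mathsf C=\prod_{i<j}\tanh^2\log(t_j/t_i)$, and likewise for its principal minors. Using (5) and $\int_0^\infty\log\coth x\,dx=\pi^2/8$,
$$(\mathsf C^{-1})_{ii}=\prod_{j\ne i}\coth^2|\log(t_i/t_j)|\le\exp\Big(4\sum_{n\ge1}\log\coth\frac n{2b}\Big)\le e^{\pi^2b}.$$
The reciprocals of the eigenvalues therefore sum to at most $Le^{\pi^2b}$. The smallest $\lceil L/2\rceil$ eigenvalues have harmonic mean, and hence quadratic mean, at least $e^{-\pi^2b}/2$. By the Eckart–Young theorem, every matrix of rank at most $L/2$ is at Frobenius distance at least $\sqrt{L/8}\,e^{-\pi^2b}$ from $\mathsf C$.

If $\operatorname{Res}_\epsilon\le L/2$, Definition 1 supplies such a matrix within distance $8b\epsilon\sqrt L$. This forces
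$$\epsilon\ge\frac{e^{-\pi^2b}}{23b}>e^{-14b}.$$
For $\epsilon=e^{-14b}$ we conclude that $\operatorname{Res}_\epsilon>L/2$, and (5) finishes the proof. ∎
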